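# The value of between-sample edges in graph-based multi-sample tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Chen proposed comparing $K$ samples through both the within-sample and the between-sample edges of a similarity graph, because either kind alone may lose information. We determine how much is lost, for equal sample sizes and every local alternative. The edge counts converge to a Gaussian model. In this model we find, up to universal constants, the detection threshold of the best test based on within-sample edges, on between-sample edges, or on both. Ignoring the between-sample edges can cost a factor of order $\sqrt K/\log K$ in sample size, and never more. A scan statistic realizes this gain, while the existing statistics do not. Under the partite planted clique conjecture, no polynomial-time test gains a fixed power of $K$, whatever the alternative. For high-dimensional Gaussian means, the same thresholds apply to all tests of the raw data. A main tool is that the second moment method is sharp, up to a universal constant, in every Gaussian detection problem with a transitive symmetry.

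## 1 Introduction

Suppose that we observe $K$ independent samples $Y_{i1},\dots,Y_{in}\stackrel{iid}{\sim}F_i$ in a metric space and wish to test
$$H_0:\ F_1=\dots=F_K\qquad\text{versus}\qquad H_1:\ F_i\ne F_j\ \text{ for some } i,j .$$
When $K$ is large, the null can fail in very different ways.

- *A trend.* The samples are age groups or disease stages, and the distribution drifts along them.
- *An outlier.* One laboratory differs from all the others.
- *A hidden group.* A few of many treatments share an effect that is too weak to be seen in any one of them.

Graph-based tests build a similarity graph on the pooled observations and count its edges according to the labels of their endpoints [8, 13]. The multi-sample tests of [21, 22] use the between-sample edges. Song and Chen [23] argued that using only one kind of edge can lose information. They introduced Mahalanobis statistics $S^W$, $S^B$ and $S^A$ for the within-sample counts, the between-sample counts and all counts, and proved chi-square limits and consistency. Their evidence for the loss is numerical. Other work gives null distributions [25] and the local power of particular statistics [2, 3, 15], and [17] studies a kernel test for many samples. These results do not say what the best use of each kind of edge can achieve.

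We answer this question for each alternative separately. Theorem 3.1 reduces it to detecting an arbitrary positive semidefinite matrix, with its rows and columns in unknown order, in Gaussian noise. Theorem 3.2 gives the threshold for that problem up to a universal constant, and Theorem 3.3 evaluates it. Theorem 3.4 finds the exact order of the largest loss from ignoring either kind of edge. Theorem 4.1 shows that large gains from between-sample edges are computationally hard to obtain.

The closest mathematical results concern planted structures. For a constant submatrix, the statistical threshold is in [7] and the computational barrier in [19]; further structures are treated in [9]. The bounds of [1] hold for general classes but need not match. For arbitrary subgraphs planted in a random graph, [12] gives statistical and low-degree bounds that are tight in the dense regime and for many sparse families, and [24] finds the best statistic of constant degree. Our index $\rho$ is a weighted version of the maximum subgraph density used in [12]. Our signals may have any rank, any signs and entries of many different sizes.

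## 2 Test statistics

Throughout, $K\ge4$ and $N=Kn$. Outside Appendix A, $c$ and $C$ denote positive universal constants that may change from line to line.

Let $G$ be a simple graph on the pooled observations, built without the labels. It has $|G|$ edges and degrees $|G_u|$. Put $V=\sum_u(|G_u|-2|G|/N)^2$. Let $R_{ij}$ count the edges joining samples $i$ and $j$. Let $\mathbf R$ be the symmetric matrix with off-diagonal entries $R_{ij}$ and diagonal entries $2R_{ii}$. With $P=I_K-\mathbf 1\mathbf 1^T/K$, define
$$Z=\frac{K}{\sqrt{2|G|}}\,P\mathbf RP,\qquad D=\sqrt{K/V}\,P\mathbf R\mathbf 1 .$$
The vector $D$ compares the total degrees of the samples and is omitted for regular graphs. This is the multi-sample form of the decomposition in [10]. Nothing is lost, because
$$\frac{K}{\sqrt{2|G|}}\Big(\mathbf R_{ij}-\frac{2|G|}{K^2}\Big)=Z_{ij}+\frac{\zeta}{\sqrt K}(D_i+D_j),\qquad \zeta^2=\frac{V}{2|G|}. \tag{1}$$

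We compare three classes of tests.

- Class $W$ uses the pairs $(Z_{ii},D_i)$. It knows how many edges stay in each sample and how many leave, but not where they go.
- Class $B$ uses the counts $R_{ij}$ with $i<j$.
- Class $A$ uses all counts.

They contain $S^W$, $S^B$ and $S^A$, respectively. We also use
$$T_1=\operatorname{tr}Z,\quad T_2=\sum_i(Z_{ii}^2+D_i^2),\quad T_3=\max_i(|Z_{ii}|\vee|D_i|),\quad T_4=\max_{I}\frac{\lambda_{\max}(Z_{II})}{\sqrt{|I|}} .$$
Here $I$ ranges over nonempty sets of samples and $Z_{II}$ is the principal submatrix. The first three statistics belong to class $W$. The statistic $T_1$ is equivalent to the multi-sample Friedman–Rafsky statistic [22] and also belongs to class $B$. The scan statistic $T_4$ looks for a group of samples that deviate together.

## 3 Asymptotics and optimal tests

Let $F$ be a distribution on a separable metric space. We consider the local alternatives
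$$dF_i=(1+n^{-1/4}h_i)\,dF,$$
where $h=(h_1,\dots,h_K)^T$ is bounded and measurable, $\int h\,dF=0$ and $\sum_ih_i=0$. The last condition just makes $F$ the pooled distribution.

For i.i.d. observations from $F$, we require the following, with constants $\Delta$ and $\kappa>0$.

- **(G1)** All degrees are at most $\Delta$.
- **(G2)** $|G|=\kappa N+o(N)$, and any $m$ vertices span at most $\kappa m$ edges.
- **(G3)** For each $\delta>0$, only $o_p(N)$ edges are longer than $\delta$.

These conditions hold for the $k$-MST, the union of $k$ successive minimum spanning trees, when $k$ is fixed and $F$ has a density on $\mathbb R^d$. They hold for the minimum matching on every separable metric space. Both facts are checked in Appendix A.

Write $X_1,\dots,X_N$ for the pooled observations in random order. Let $\Xi$ be a symmetric $K\times K$ matrix with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. Let $\xi\sim N(0,I_K)$ be independent of $\Xi$.

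**Theorem 3.1.** *Assume (G1)–(G3), fix $K$ and $h$, and let $n\to\infty$. Put*
$$M=\sqrt{\frac{2\kappa}{K}}\int hh^T\,dF,\qquad b_n=\frac{n^{-1/4}}{\sqrt{KV}}\sum_u\Big(|G_u|-\frac{2|G|}N\Big)h(X_u).$$
*Given the unlabelled observations and $G$, the law of $Z$ converges weakly, in probability, to that of $M+P\Xi P$. If $V\to\infty$ in probability, then $(Z,D-b_n)$ converges in the same sense to $(M+P\Xi P,\,P\xi)$.*

Appendix A contains the proof.

If $\|b_n\|\to\infty$, then $D$ alone detects the alternative. If $b_n$ stays bounded, the limiting errors of any test that is an almost everywhere continuous function of $(Z,D)$ can be computed in the model
$$Z=M+P\Xi P,\qquad D=b+P\xi. \tag{2}$$
In the rest of this section and in Section 4 we work in model (2). We allow every nonzero pair $(M,b)$ with $M$ positive semidefinite, $M\mathbf 1=0$ and $b^T\mathbf 1=0$. The case $b=0$ covers matchings and all tests that ignore $D$. Class $B$ observes the right side of (1) for $i<j$, with a fixed $\zeta>0$.

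A test should not be told which sample plays which role. For a permutation $\pi$, put $M^\pi_{ij}=M_{\pi(i)\pi(j)}$ and $b^\pi_i=b_{\pi(i)}$. The *risk* of a test is its type I error plus its largest type II error over the alternatives $(M^\pi,b^\pi)$. For tests that treat the samples symmetrically, this is the usual sum of errors. Let $r^W$, $r^B$ and $r^A$ be the smallest risks in the three classes.

Each class $\bullet\in\{W,B,A\}$ observes a Gaussian vector with covariance $\Sigma$. Let $\mathbf m$ and $\mathbf m^\pi$ be its means under $(M,b)$ and $(M^\pi,b^\pi)$. For uniformly random $\pi$, define
$$Q^\bullet=\mathbf m^T\Sigma^{+}\mathbf m^\pi,\qquad \Lambda^\bullet=\inf\{\lambda>0:\ \mathsf E\exp(Q^\bullet/\lambda)\le2\},$$
where $\Sigma^+$ is the pseudoinverse. The diagonal of $Z$ has covariance $2(1-2/K)I_K+2\mathbf 1\mathbf 1^T/K^2$, and direct calculation gives
$$Q^A=\frac12\sum_{i,j}M_{ij}M^\pi_{ij}+b^Tb^\pi,\qquad 
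Q^W=\frac{K}{2(K-2)}\Big\{\sum_iM_{ii}M^\pi_{ii}-\frac{(\operatorname{tr}M)^2}{K(K-1)}\Big\}+b^Tb^\pi. \tag{3}$$

**Theorem 3.2.** *For every $K$, every alternative and each class,*
$$1-\sqrt{\Lambda^\bullet}\ \le\ r^\bullet\ \le\ 8\cdot2^{-\Lambda^\bullet/8}.$$

The lower bound is the usual second moment argument. The upper bound says that this argument never loses more than a constant factor. Appendix B proves both for any orbit of a finite orthogonal group.

**Remark.** Multiplying the sample size by $t$, with the distributions unchanged, replaces $M$ by $\sqrt t\,M$. When $b=0$, this multiplies $\Lambda^\bullet$ by $t$. The multiple needed to reach risk $\alpha$ therefore lies between $(1-\alpha)^2/\Lambda^\bullet$ and $8\log_2(8/\alpha)/\Lambda^\bullet$. Up to constants, ratios of the $\Lambda^\bullet$ are the relative efficiencies of the best tests in the classes.

To evaluate the thresholds, put
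$$\tau=\frac{(\operatorname{tr}M)^2}{K}+\frac{\|b\|^2}{\sqrt K},\qquad 
\omega=\max_i\,(M_{ii}^2\vee b_i^2),\qquad 
\rho=\omega\vee\max_I\frac{\|M_{II}\|_F^2}{|I|}.$$
These measure the total deviation, the most deviant sample and the most coherent group of samples.

**Theorem 3.3.** *For every $K$ and every alternative,*
$$c\Big(\tau+\frac{\rho}{\log K}\Big)\le\Lambda^A\le\frac{C\rho}{\log(1+\rho/\tau)}, \tag{4}$$
$$c\Big(\tau+\frac{\omega}{\log K}+\frac{\rho}{\sqrt K}\Big)\le\Lambda^W\le\frac{C\omega}{\log(1+\omega/\tau)}. \tag{5}$$
*If $b=0$, then $\Lambda^B\ge c\tau$. If $b=0$ and $\rho\ge C\operatorname{rank}(M)\log K$, the test that rejects when $T_4>2+3\sqrt{\log K}$ has risk at most $2/K$.*

The two sides of (4) differ by at most a factor $C\log K$, and so do those of (5). In (4) they have the same order if $\rho=O(\tau)$, or if $\rho\ge K^\delta\tau$ for a fixed $\delta>0$. Thus, up to logarithms, between-sample edges improve efficiency by the factor $(\tau+\rho)/(\tau+\omega)$.

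**Theorem 3.4.** *Over all alternatives,*
$$c\,\frac{\sqrt K}{\log K}\ \le\ \sup\frac{\Lambda^A}{\Lambda^W}\ \le\ C\,\frac{\sqrt K}{\log K},$$
*and the lower bound is attained with $b=0$ and $M$ of rank one. Over all alternatives with $b=0$,*
$$\frac{c}{1+\zeta^{-2}}\,\frac{K}{\log K}\ \le\ \sup\frac{\Lambda^A}{\Lambda^B}\ \le\ C\,\frac K{\log K}.$$

Theorems 3.3 and 3.4 are proved in Appendix C. The three scenarios of the introduction illustrate them. In each, take $b=0$ and $M=vv^T$.

- *Trend:* $v_i=\{i-(K+1)/2\}/K$. Then $\tau\asymp K$ and $\rho\le K$, so the three classes differ only by constants. This is the linear pattern used in the simulations of [23].
- *Outlier:* $v_i=1\{i=1\}-1/K$. Class $B$ loses the full factor $K/\log K$.
- *Hidden group:* $v_i=1\{i\le s\}-s/K$ with $s=\lfloor K^a\rfloor$ and $0<a<1$. Class $W$ loses a factor $K^{\min(a,1-a)+o(1)}$. The statistic $T_4$ is optimal up to a constant without knowing $s$.

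## 4 Fast tests

In model (2), the statistics $S^A$ and $S^B$ are noncentral chi-square variables. They have order $K^2$ degrees of freedom and noncentrality at most $\frac12\|M\|_F^2+\|b\|^2\le K\tau$. They therefore need $\tau$ to be bounded away from zero, and class $W$ already succeeds once $\tau$ is a large constant. The statistic $T_4$ can do much better, but it searches over exponentially many sets. The next theorem indicates that this cost cannot be avoided, for any alternative.

In the *partite planted clique problem*, the vertices of a random graph with edge probability $1/2$ are divided into equal parts. Under the alternative, one uniformly chosen vertex from each part joins a clique. Brennan and Bresler [5, Conjecture 2.3] conjecture that no polynomial-time test has errors tending to zero when the number of parts is of smaller order than the square root of the number of vertices. As is customary, we count real arithmetic and sampling from explicit univariate densities as unit operations; see [19] for discretization.

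**Theorem 4.1.**

*(a) Let $T$ be a polynomial of degree $q\ge1$ in $(Z,D)$ that treats the samples symmetrically. If $q\Lambda^W\log K\le c$, then*
$$|\mathsf E_{M,b}T-\mathsf E_0T|\le C\,(q\Lambda^W\log K)^{1/4}\sqrt{\mathsf{Var}_0T}.$$

*(b) Fix $0<\delta<1$ and any sequence of alternatives with $\Lambda^W\le K^{-2\delta}$. There is a randomized reduction, which is given $(M,b)$ and runs in time polynomial in $K$, with the following property. It turns any class $A$ test of risk $r$ into a test with error sum at most $r+o(1)$ for partite planted clique with $(3+o(1))K$ vertices and $3\lfloor K^{1/2-\delta/8}\rfloor$ parts.*

Appendix D contains the proof.

**Remark.** Part (a) is unconditional and covers the quadratic statistics of [21, 23]. For part (b), assume the conjecture for algorithms that receive $(M,b)$ as advice. Then no polynomial-time test is consistent a fixed power of $K$ below the threshold of class $W$, even if it is designed for the alternative at hand.

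## 5 A high-dimensional example

Model (2) also describes a problem in which the tests are unrestricted. Let $F_i=N_d(\mu_i,I_d)$, as in the location scenario of [23], and put
$$M_{ij}=\frac n{\sqrt d}\,\langle\mu_i-\bar\mu,\mu_j-\bar\mu\rangle,\qquad b=0 .$$
We test equality of the means against all configurations obtained from $(\mu_1,\dots,\mu_K)$ by a rigid motion and a relabelling. The risk is the sum of the two largest error probabilities.

**Theorem 5.1.** *Let $K\to\infty$ with $K^3/d\to0$ and $\tau=O(1)$, and let $n$ be arbitrary. The smallest risk among all tests is $r^A+o(1)$. Among tests based on the distances $\|\bar Y_i-\bar Y\|$ from the sample means to the pooled mean, it is $r^W+o(1)$. If $n$ and $d$ are polynomial in $K$, Theorem 4.1(b) holds for all tests of the raw data.*

The proof is in Appendix E. Here $\Lambda^\bullet$ is proportional to $n^2$. Suppose, for instance, that $\lfloor\sqrt K\rfloor$ samples are shifted by a common unit vector. The best test needs $n\asymp K^{-1/4}\sqrt{d\log K}$, whereas tests based on the distances $\|\bar Y_i-\bar Y\|$ need $n\asymp\sqrt d$.

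## 6 Discussion

Song and Chen were right that each kind of edge carries information that the other lacks, and both losses are unbounded as $K$ grows. The two differ in accessibility. The within-sample information is extracted, up to a logarithm, by the simple statistics $T_1$, $T_2$ and $T_3$. Extracting a polynomial gain from the between-sample edges is at least as hard as partite planted clique.

Our results assume equal sample sizes. For sparse graphs they let $n$ grow before $K$. They also leave constant factors open, and these matter for the small values of $K$ studied in [23].

## Appendix A. Proof of Theorem 3.1

Constants in this appendix may depend on $K$, $h$, $\Delta$ and $\kappa$. Put $\epsilon=n^{-1/4}$ and $\tilde d_u=|G_u|-2|G|/N$. Let $(A_{uv})$ be the adjacency matrix. For labels $g_u$, let $e_u$ be the $g_u$-th coordinate vector minus $\mathbf 1/K$. When the labels are balanced,
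$$Z=\frac K{\sqrt{2|G|}}\sum_{u,v}A_{uv}e_ue_v^T,\qquad D=\sqrt{K/V}\sum_u\tilde d_ue_u. \tag{6}$$
We first study (6) when the $g_u$ are i.i.d. uniform and $X_u\sim F_{g_u}$. Then the $X_u$ are i.i.d. from $F$.

**Step 1: a law of large numbers.** This step is a version of the limit in [14]. Let $f$ be Lipschitz with values in $[0,1]$, and put $f_u=f(X_u)$. Apply (G2) to the sets $\{u:f_u>s\}$ and integrate over $s$. This gives
$$\sum_{uv\in G}\min(f_u,f_v)\le\kappa\sum_uf_u .$$
By (G3), the left side equals $\frac12\sum_u|G_u|f_u+o_p(N)$. Applying the same inequality to $1-f$ shows that $\sum_u|G_u|f_u=2\kappa\sum_uf_u+o_p(N)$. A second use of (G3) gives, for bounded Lipschitz $f$ and $f'$,
$$\frac1{2|G|}\sum_{u,v}A_{uv}f(X_u)f'(X_v)\to\int ff'\,dF \tag{7}$$
in probability. By (G1) and approximation in $L^1(F)$, this extends to bounded measurable functions.

**Step 2: independent labels.** Condition on the observations and $G$. The $e_u$ are independent, with means $\epsilon h(X_u)/K$. Their centered versions $\tilde e_u$ have covariance $P/K+O(\epsilon)$.

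Expand (6). The conditional mean of $Z$ tends to $M$ by (7), and that of $D$ is $b_n$. The part of $Z$ that is linear in the $\tilde e_u$ has variance $O(\epsilon^2)$. The remaining terms are indexed by edges and vertices. They are centered and uncorrelated, and their total covariance tends to that of $(P\Xi P,P\xi)$.

These terms have a dependency graph of bounded degree, and only connected tuples contribute to cumulants. Each cumulant of order $j\ge3$ is therefore $O(N^{1-j/2}+V^{1-j/2})$. The second term is absent if $D$ is omitted. This proves the theorem for independent labels.

**Step 3: balanced labels.** Given the label counts, fix numbers $m_{ij}$ of observations to be moved from overfull samples $i$ to underfull samples $j$, so as to balance the samples. Choose the moved observations uniformly, and call the new labels $g'$. They are uniform among balanced labellings. Since $m=\sum m_{ij}=O_p(\sqrt N)$, we may restrict attention to $m\le L\sqrt N$ for fixed $L$.

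Condition on $(m_{ij})$ and $g'$. The density of the observations with respect to $\bigotimes_uF_{g'_u}$ has second moment at most $\mathsf E(1+C\epsilon^2)^{J}$. Here $J$ is the size of the intersection of two independent copies of the moved set. We have $J\le m$, $\epsilon^2m=O(1)$ and $\mathsf EJ\le m^2/n=O(1)$, so the second moment is $1+O(\epsilon^2)$.

Hence $(X,g')$ is within $o(1)$ in total variation of the actual sampling model. The conditional laws of the labels in the two models then differ by $o_p(1)$.

It remains to see that the relabelling changes (6) by $o_p(1)$. Only $O_p(1)$ edges have both ends moved. Every other change is a bounded linear combination of sums $\sum a_u$ over the observations moved from $i$ to $j$. Here $a_u$ is either $\tilde d_u/\sqrt V$ or a coordinate of $N^{-1/2}\sum_vA_{uv}e_v$.

In both cases $\sum_ua_u^2=O(1)$. Also $\sum_{g_u=i}a_u=O_p(N^{1/4})$, since given the observations and $G$ this sum has mean $O(\epsilon\sqrt N)$ and variance $O(1)$. The moved observations form a simple random sample of sample $i$, with sampling fraction $O(N^{-1/2})$. Their sum thus has conditional mean $O_p(N^{-1/4})$ and conditional variance $O(N^{-1/2})$. ∎

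**Verification of (G1)–(G3).** Condition (G2) holds with $\kappa=k$ for the $k$-MST and $\kappa=1/2$ for a matching. Given $\delta,\eta>0$, cover all but $\eta$ of the mass of $F$ by $q$ disjoint cells of diameter at most $\delta$. At most $\eta N+o_p(N)$ observations are uncovered.

In a minimum matching, two edges longer than $\delta$ cannot join the same pair of cells, since rematching their endpoints would reduce the cost. This gives (G3), and (G1) is trivial.

For the $k$-MST, suppose inductively that the union of the earlier trees has degrees at most $\Delta'$. Any set of more than $2\Delta'+2$ points is connected by the unused edges within it. By Kruskal's algorithm, the next tree has at most $q(2\Delta'+2)+\eta N+o_p(N)$ edges longer than $\delta$.

Now cover $\mathbb R^d$ by finitely many cones with apex $X_u$ and angular diameter less than $\pi/3$. Suppose that $uv$ is in the next tree and that $w$ is a closer point in the same cone. Both $uw$ and $wv$ are shorter than $uv$, so one of them was used earlier. There are at most $2\Delta'$ such points $w$. Thus $u$ has at most $2\Delta'+1$ new neighbors in each cone, which gives (G1). ∎

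## Appendix B. Proof of Theorem 3.2

Equip the pairs $(B,x)$ with $B=B^T=PBP$ and $x=Px$ with the Euclidean inner product. In this space, $(Z/\sqrt2,D)$ is a standard Gaussian vector shifted by $(M/\sqrt2,b)$. Each class observes its orthogonal projection on a subspace that is invariant under relabelling.

It therefore suffices to treat the following problem. Let $\gamma$ be a standard Gaussian measure, and let $\Theta$ be an orbit of a finite orthogonal group. We test mean zero against a mean in $\Theta$. Fix $\theta\in\Theta$ and put $Q=\langle\theta,\theta'\rangle$, with $\theta'$ uniform on $\Theta$.

For nonempty $E\subseteq\Theta$, let
$$L^E_s(x)=\frac1{|E|}\sum_{\theta'\in E}\exp\big(s\langle\theta',x\rangle-s^2\|\theta'\|^2/2\big),\qquad L_s=L_s^\Theta .$$
An invariant function has the same expectation under all the means $s\theta'$, $\theta'\in\Theta$. In particular, the Bayes test is minimax, and $r=\int\min(L_1,1)\,d\gamma>0$.

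**Lower bound.** We may assume $0<\Lambda\le1$. By convexity,
$$\int L_1^2\,d\gamma=\mathsf Ee^Q\le1-\Lambda+\Lambda\,\mathsf Ee^{Q/\Lambda}\le1+\Lambda .$$
Hence $1-r=\frac12\int|L_1-1|\,d\gamma\le\sqrt\Lambda$.

**Upper bound.** We prove that, for every real $u$,
$$\mathsf P(Q\ge u)\le r^{-2/3}e^{-u/12}. \tag{8}$$
Let $E=\{\theta':\langle\theta,\theta'\rangle\ge u\}$, and suppose that $p=|E|/|\Theta|>0$.

The function $w=\min(1,1/L_1)$ is invariant, so $\int wL_1^E\,d\gamma=\int wL_1\,d\gamma=r$. Since $pL_1^E\le L_1$, we have $pwL_1^E\le\min(1,L_1^E)\le(L_1^E)^{1/2}$. Therefore
$$\int (L_1^E)^{1/2}\,d\gamma\ge pr .$$

Let $Uf(x)=\int f(x/2+\sqrt3\,y/2)\,d\gamma(y)$. Borell's reverse hypercontractive inequality [4], with exponents $1/2$ and $-1$, states that for positive $f$,
$$\int(Uf)^{-1}d\gamma\le\Big(\int f^{1/2}d\gamma\Big)^{-2}.$$
Since $UL_1^E=L^E_{1/2}$, we obtain $\int(L^E_{1/2})^{-1}d\gamma\le(pr)^{-2}$.

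By the definition of $E$, we have $L_{1/2}(x+\theta/2)\ge p\,e^{u/4}L^E_{1/2}(x)$. The function $1/L_{1/2}$ is invariant, so
$$1=\int\frac{L_{1/2}}{L_{1/2}}\,d\gamma=\int\frac{d\gamma(x)}{L_{1/2}(x+\theta/2)}\le\frac{e^{-u/4}}{p^3r^2}.$$
This is (8).

Integrating (8) gives
$$\mathsf Ee^{Q/24}\le\int_0^\infty\min(1,r^{-2/3}y^{-2})\,dy=2r^{-1/3}.$$
Put $a=\log_2(2r^{-1/3})\ge1$. Jensen's inequality gives $\mathsf Ee^{Q/(24a)}\le2$. Thus $\Lambda\le24+8\log_2(1/r)$, which is the claim. ∎

## Appendix C. Proofs of Theorems 3.3 and 3.4

The idea is to remove a few terms from a permutation sum so that the rest is sub-Gaussian. The number of removed terms has a geometric tail, and $\rho$ controls their sum. Below, $\pi$ is a uniform permutation of $\{1,\dots,K\}$.

**Lemma C.1.** *Let $w_{ij}\ge0$, $v=K^{-1}\sum_{i,j}w_{ij}$ and $t>0$. Let $J$ be the least number of terms that must be deleted from $\sum_iw_{i\pi(i)}$ to make the sum at most $t$. Then $\mathsf P(J\ge j)\le(ev/t)^j$ for every integer $j\ge1$.*

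*Proof.* We may assume $j\le K$. If $J\ge j$, deleting any $j-1$ or fewer terms leaves more than $t$. Summing over one index at a time gives
$$\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{a=1}^jw_{i_a\pi(i_a)}>t^j .$$
The left side has expectation at most $(Kv)^j/\{K(K-1)\cdots(K-j+1)\}$. The denominator is at least $(K!)^{j/K}\ge(K/e)^j$. Markov's inequality completes the proof. ∎

**Lemma C.2.** *Let $x_{ij}$ be Euclidean vectors with $\sum_{i,j}x_{ij}=0$, and let $X=\sum_ix_{i\pi(i)}$. Define $v$ and $J$ as above, with $w_{ij}=\|x_{ij}\|^2$. There are random vectors $U$ and $U'$ with the following properties.*

1. *$\mathsf E\Phi(X)\le\mathsf E\Phi(2U+2U')$ for every even convex function $\Phi$.*
2. *$U'=\sum_{i\in I}\varepsilon_ix_{i\pi(i)}$, where $|I|=J$ and $|\varepsilon_i|\le1$.*
3. *$\mathsf E[\exp(\|U\|^2/(8t))\mid\pi]\le\sqrt2$.*

*Consequently, for $p\ge1$,*
$$(\mathsf E\|X\|^p)^{1/p}\le C\big(\sqrt{pv}+p\max_{i,j}\|x_{ij}\|\big). \tag{9}$$

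Bernstein inequalities like (9) are known for permutation sums [20]. The proof of (4) needs the finer decomposition.

*Proof.* Independently of $\pi$, choose $\lfloor K/2\rfloor$ disjoint pairs of indices uniformly. Let $Y$ be the sum, over the chosen pairs $\{i,i'\}$, of
$$x_{i\pi(i)}+x_{i'\pi(i')}-x_{i\pi(i')}-x_{i'\pi(i)} .$$
The sum over all pairs is $KX$, and all pairs are chosen with the same probability, which is at least $1/K$. Thus $\mathsf E[Y\mid\pi]=aX$ with $a\ge1$, and $\mathsf E\Phi(X)\le\mathsf E\Phi(Y)$.

Give each chosen pair an independent random sign $\varepsilon_i=\varepsilon_{i'}$, and put $\varepsilon_i=0$ for an unpaired index. Exchanging $\pi(i)$ and $\pi(i')$ preserves the law of $\pi$ and changes the sign of one term of $Y$. Hence $Y$ is distributed as $X'-X''$, where
$$X'=\sum_i\varepsilon_ix_{i\pi(i)},\qquad X''=\sum_i\varepsilon_ix_{i\pi(i')} .$$
These two vectors have the same law. By convexity and evenness, $\mathsf E\Phi(Y)\le\mathsf E\Phi(2X')$.

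Let $I$ be a deleted set of size $J$, chosen as a function of $\pi$. Let $U'$ be the part of $X'$ indexed by $I$, and put $U=X'-U'$. This gives properties 1 and 2.

Given $\pi$ and the pairs, $U$ is a sum of fixed vectors $z_l$ with independent signs, and $\sum_l\|z_l\|^2\le2t$. For a standard Gaussian vector $g$ and $0<\lambda<1/(4t)$, we have, conditionally,
$$\mathsf Ee^{\lambda\|U\|^2}=\mathsf Ee^{\sqrt{2\lambda}\langle g,U\rangle}\le\mathsf Ee^{\lambda\sum_l\langle g,z_l\rangle^2}\le(1-4\lambda t)^{-1/2}.$$
This gives property 3. For (9), take $t=e^2v$. Then $\mathsf P(J\ge j)\le e^{-j}$ and $\|U'\|\le J\max\|x_{ij}\|$. ∎

**Upper bounds in Theorem 3.3.** Write $M_{ij}=\langle\phi_i,\phi_j\rangle$. Since $M\mathbf 1=0$, we have $\sum_i\phi_i=0$. Apply Lemma C.2 to
$$x_{ij}=(\phi_i\otimes\phi_j,\ b_ib_j). \tag{10}$$
Write $X=(y,z)$ for its two components. Then $Q^A=\|y\|^2/2+z$ and $v=\{(\operatorname{tr}M)^2+\|b\|^4\}/K$. In particular, $v\le\tau$ when $\tau\le1$.

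The components $(y',z')$ of $U'$ satisfy $|z'|\le\rho J$ and
$$\|y'\|^2=\sum_{i,j\in I}\varepsilon_i\varepsilon_jM_{ij}M^\pi_{ij}\le\|M_{II}\|_F\,\|M_{\pi(I)\pi(I)}\|_F\le\rho J .$$
Take $\Phi(y,z)=\exp(\|y\|^2/2+|z|)$. Using $2|a|\le1+a^2$, we get
$$\Phi(2U+2U')\le\exp(1+4\|U\|^2+6\rho J).$$
With $t=1/32$, the two lemmas show that
$$\mathsf Ee^{Q^A}\le e\sqrt2\sum_{j\ge0}(32e\,\tau e^{6\rho})^j\le8\qquad\text{whenever }\tau e^{6\rho}\le\tfrac1{200}. \tag{11}$$
In that case $\Lambda^A\le3$, by Jensen's inequality.

Multiplying $(M,b)$ by $\sqrt s$ multiplies $\tau$, $\omega$, $\rho$ and each $\Lambda^\bullet$ by $s$. Put $x=\rho/\tau$ and $s=\log(1+x)/(200\rho)$. Since $\log(1+x)\le x/\sqrt{1+x}$, the rescaled alternative satisfies the condition in (11). Hence $\Lambda^A\le3/s$, which is the upper bound in (4).

For class $W$, suppose that $\tau e^{6\omega}\le1/200$. By (3) and $K\ge4$,
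$$Q^W\le\sum_iM_{ii}M^\pi_{ii}+b^Tb^\pi .$$
Apply Lemma C.1 with $w_{ij}=M_{ii}M_{jj}$ and $t=1$. The first sum is at most $1+\omega J$, so its exponential has mean at most $2e$. By (11) with $M=0$, we have $\mathsf E\exp(b^Tb^\pi)\le8$. The Cauchy–Schwarz inequality gives $\mathsf Ee^{Q^W/2}\le8$, so $\Lambda^W\le6$. Rescaling as before proves the upper bound in (5).

**Lower bounds in Theorem 3.3.** By Theorem 3.2, a test of risk at most $1/2$ forces $\Lambda^\bullet\ge1/4$. By homogeneity, it is enough to find such a test whenever one of the terms in the lower bounds is a large constant.

- The statistic $T_1$ is $N(\operatorname{tr}M,\,2(K-1))$. It succeeds if $(\operatorname{tr}M)^2\ge CK$. This also gives the bound on $\Lambda^B$.
- Put $\sigma=\sum_iM_{ii}^2+\|b\|^2$. The mean of $T_2$ shifts by $\sigma$, and its variance is at most $16K+8\sigma$. It succeeds if $\sigma\ge C\sqrt K$. We have $\sigma\ge\|b\|^2$. We also have $\sigma\ge\rho$, because $\|M_{II}\|_F^2\le(\operatorname{tr}M_{II})^2\le|I|\sum_iM_{ii}^2$.
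- By a union bound, $T_3$ succeeds if $\omega\ge C\log K$.
- Suppose that $\|M_{II}\|_F^2\ge C|I|\log K$ for some $I$. Maximize $\sum_{i,j\in I}M_{ij}Z_{\iota(i)\iota(j)}/\|M_{II}\|_F$ over the at most $K^{|I|}$ injections $\iota$. Each sum has variance at most $2$. Under the null, the maximum exceeds $3\sqrt{|I|\log K}$ with probability at most $1/K$. Under the alternative, one sum has mean $\|M_{II}\|_F$. This test therefore succeeds.

**The statistic $T_4$.** Let $|I|=s$. Under the null, $\lambda_{\max}(Z_{II})$ is stochastically dominated by the positive part of the largest eigenvalue of an $s\times s$ version of $\Xi$. That eigenvalue exceeds $2\sqrt s+u$ with probability at most $e^{-u^2/4}$ [11]. The type I error is thus at most $\sum_{s\ge1}K^{s-9s/4}\le1/K$.

Under the alternative with $b=0$, the set $I$ attaining $\rho$ has $\lambda_{\max}(M_{II})\ge\sqrt{\rho|I|/\operatorname{rank}(M)}$. The quadratic form of $Z_{II}$ at the corresponding unit eigenvector is Gaussian with variance at most $2$. For large $C$, the type II error is at most $1/K$. ∎

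**Proof of Theorem 3.4.** Put $x=\rho/\tau$. By (4), $\Lambda^A\le C\tau x/\log(1+x)$, and $x/\log(1+x)$ is increasing. If $x\le K^{1/4}$, then $\Lambda^A\le CK^{1/4}\tau$. Otherwise $\Lambda^A\le C\rho/\log K$. In both cases, (5) gives $\Lambda^A\le C\Lambda^W\sqrt K/\log K$.

For the hidden group with $s=\lfloor\sqrt K\rfloor$, we have $\tau\le1$, $\omega\le1$ and $\rho\ge s/16$. Thus $\Lambda^W\le C$ and $\Lambda^A\ge c\sqrt K/\log K$.

If $b=0$, then $\rho\le(\operatorname{tr}M)^2=K\tau$. Hence $\Lambda^A\le C\tau K/\log K\le C\Lambda^BK/\log K$.

For the outlier, (4) gives $\Lambda^A\ge c/\log K$. Moreover $v_iv_j=-(v_i+v_j)/K-1/K^2$ for $i\ne j$. By (1), the class $B$ observations have the same mean under $(vv^T,0)$ as under $(P/K,\,-v/(\zeta\sqrt K))$. Therefore
$$Q^B\le\tfrac12\|P/K\|_F^2+\frac{\|v\|^2}{\zeta^2K}\le\frac{1+\zeta^{-2}}K .$$
Thus $\Lambda^B\le C(1+\zeta^{-2})/K$. ∎

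## Appendix D. Proof of Theorem 4.1

**Part (a).** Project the likelihood ratio $L_1$ on the polynomials of degree at most $q$. By the Hermite expansion, the projection has squared norm $\sum_{j=0}^q\mathsf E(Q^A)^j/j!$; see [18]. Hence
$$|\mathsf E_{M,b}T-\mathsf E_0T|^2\le\mathsf{Var}_0T\ \sum_{j=1}^q\frac{\mathsf E(Q^A)^j}{j!} .$$
Put $u=\tau+q\omega$. By (5), $u\le Cq\Lambda^W\log K$, so $u$ is small.

For the array (10), we have $v\le\tau$ and $\|x_{ij}\|^2\le2\omega$. Thus (9) gives $\mathsf E\|X\|^{2j}\le(Cju)^j$ for $j\le q$. Since $|Q^A|\le\|X\|^2+\|X\|$, the $j$-th term of the sum is at most $(Cu)^{j/2}$. The sum is therefore at most $C\sqrt u$. ∎

**Part (b).** We use the Gaussianization of [19] and the principle, from [5], of passing a partite clique through linear maps of small norm. Our maps are convolutions with the alternative itself.

By (5), $\tau,\omega\le K^{-\delta}$ for large $K$. Put $\ell=\lfloor K^{1/2-\delta/8}\rfloor$ and $m=\lfloor K/\ell\rfloor$. The input graph has $3\ell$ parts, each indexed by $\{0,\dots,m-1\}$. If a clique is present, let $j_\beta$ be its vertex in part $\beta$. Below, $\mathbf e_j$ denotes a coordinate vector.

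*Step 1: Gaussian data.* Let $\varphi$ be the standard normal density and put $\mu=1/(6\sqrt{\log K})$. On the interval $|x|\le4\sqrt{\log K}$, we have $\varphi(x-\mu)\le2\varphi(x)$. Replace each edge by a draw from the density proportional to $\varphi(x-\mu)$ on this interval. For each non-edge, use $2\varphi(x)-\varphi(x-\mu)$ instead.

Up to total variation $O(K^{-7})$ per pair, clique edges become $N(\mu,1)$ and all other pairs become $N(0,1)$, independently. The total error is $o(1)$.

For $\beta<\beta'\le\ell$, we now have an $m\times m$ array with mean $\mu\,\mathbf e_{j_\beta}\otimes\mathbf e_{j_{\beta'}}$. For each vertex in a part $\beta\le\ell$, also sum its entries over parts $\ell+1,\dots,2\ell$ and divide by $\sqrt{\ell m}$. Do the same over parts $2\ell+1,\dots,3\ell$. This gives two vectors with mean $\nu\,\mathbf e_{j_\beta}$, where
$$\nu=\mu\sqrt{\ell/m}\asymp K^{-\delta/8}/\sqrt{\log K}.$$
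All these arrays and vectors have independent standard Gaussian noise. Without a clique, their means are zero.

*Step 2: small Fourier coefficients.* Relabel the alternative uniformly at random. Divide the $K$ indices into $\ell$ blocks of size $m$ or $m+1$, and identify each block with a cyclic group. Write $(\beta,a)$ for element $a$ of block $\beta$.

The vectors $\psi_i=(\phi_i,b_i)$ sum to zero and satisfy
$$\sum_i\|\psi_i\|^2\le2K^{1/2-\delta/2},\qquad\max_i\|\psi_i\|^2\le2K^{-\delta/2}.$$
For a character $\chi$ of block $\beta$, the coefficient $\sum_a\chi(a)\psi_{\beta,a}$ is a permutation sum as in Lemma C.2, with $v\le CK^{-3\delta/8}$. There are $K$ such coefficients. Apply (9) with $p=2\log K$, followed by Markov's inequality. With probability at least $1-1/K$, every coefficient has squared norm at most
$$\eta=CK^{-3\delta/8}\log^2K .$$
We work on this event. For large $K$, we have $\eta\le\sqrt\eta\le\nu\le\mu$.

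*Step 3: convolution.* For $\beta\le\beta'\le\ell$, define linear maps by
$$\mathcal T_{\beta\beta'}(\mathbf e_j\otimes\mathbf e_{j'})=\big(\langle\phi_{\beta,a+j},\phi_{\beta',a'+j'}\rangle\big)_{a,a'},\qquad \mathcal T_\beta\,\mathbf e_j=(b_{\beta,a+j})_a .$$
Up to reflection, these are restrictions of cyclic convolutions. Each Fourier multiplier of the first is a bilinear product of two Fourier coefficients of $\phi$. Hence $\|\mathcal T_{\beta\beta'}\|\le\eta$ and $\|\mathcal T_\beta\|\le\sqrt\eta$.

Suppose that $y\sim N(sx,I)$ and $\|\mathcal T\|\le s$. Adding independent $N(0,I-\mathcal T\mathcal T^T/s^2)$ noise to $\mathcal Ty/s$ produces a $N(\mathcal Tx,I)$ vector, without knowledge of $x$. We use this operation in three ways.

- For an off-diagonal block, apply $\mathcal T_{\beta\beta'}$ to the corresponding array.
- For a diagonal block, apply the map $\mathbf e_j\mapsto\mathcal T_{\beta\beta}(\mathbf e_j\otimes\mathbf e_j)$ to the first vector of part $\beta$. Keep the upper triangle, and add further $N(0,1)$ noise to the diagonal entries.
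- For the degree vector, apply $\mathcal T_\beta$ to the second vector of part $\beta$.

Complete the matrix by symmetry, and center the matrix and the vector with $P$. Without a clique, the output follows model (2) under the null. With a clique, it follows model (2) with the alternative shifted cyclically by $j_\beta$ within each block $\beta$. This is a relabelling of $(M,b)$. Applying the given test therefore yields error sum at most $r+o(1)$. Every step takes polynomial time. ∎

## Appendix E. Proof of Theorem 5.1

Let $\mathbf Y$ be the $K\times d$ matrix of sample means, and put $H=nP\mathbf Y\mathbf Y^TP$. We first show that $(H-dP)/\sqrt d$ is within $o(1)$ in total variation of $M+P\Xi P$.

Rotate the centered means into the first $K$ coordinates. Then, in law,
$$H=P(\Gamma+G_1)(\Gamma+G_1)^TP+PG_2G_2^TP .$$
Here $\Gamma\Gamma^T=\sqrt d\,M$, and $G_1,G_2$ are independent standard Gaussian matrices of sizes $K\times K$ and $K\times(d-K)$.

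Since $K^3/d\to0$, the Wishart matrix $G_2G_2^T$ is within $o(1)$ in total variation of $(d-K)I_K+\sqrt{d-K}\,\Xi$ [6, 16]. Replacing $\sqrt{d-K}$ by $\sqrt d$ costs $O(K^2/d)$. After these replacements,
$$\frac{H-dP}{\sqrt d}=M+P\Xi P+\frac{E}{\sqrt d},\qquad E=P(\Gamma G_1^T+G_1\Gamma^T+G_1G_1^T-KI_K)P .$$
The matrix $E$ is independent of $\Xi$, and
$$\mathsf E\|E\|_F^2\le C(K\sqrt d\operatorname{tr}M+K^3)=o(d).$$
Removing this shift therefore costs $o(1)$. This proves the approximation, under the null and under every relabelling of the alternative.

The assertion about $r^W$ follows because $H_{ii}=n\|\bar Y_i-\bar Y\|^2$. Likewise, the best test based on $H$ has risk $r^A+o(1)$.

Finally, take $\bar\mu=0$ and rotate the means uniformly at random. Under this alternative and under the zero-mean null, the data can be generated from $H$ by one common rule. Set
$$\sqrt n\,\mathbf Y=H^{1/2}O+\mathbf 1g^T/\sqrt K,$$
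where $O$ is a uniform $K\times d$ matrix with orthonormal rows and $g\sim N(0,I_d)$. Then add independent within-sample Gaussian residuals. Every test of the raw data thus yields a randomized test based on $H$ with no larger risk. The rule takes polynomial time when $n$ and $d$ are polynomial in $K$, so it can be composed with the reduction of Appendix D. ∎
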